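# How Much Can Ranking Recover? A Sharp Law for Selecting Teachers from Large Model Hubs under Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Model hubs are commonly exploited by scoring each pre-trained model (PTM) on its own, keeping the top of the ranking, and mixing the predictions of the kept models. A score of one model cannot see how its errors cancel those of another, and You et al. (2022) asked how such interactions can be analyzed. For frozen teachers under squared loss, we determine how much of the gain from interactions a ranking method can guarantee. The gain of a team is the average root-mean-square error (RMSE) of its members minus the RMSE of their mixture. Suppose that $M$ models are ranked $R$ times by per-model scores fixed in advance, and that the top $J$ of each ranking are kept, with $RJ=o(M)$. Up to an error of $o(1)$ times the members' average RMSE, the best worst-case fraction of the gain is
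$$\frac{\log R}{\log (RM/J)}.$$
(1) This fraction is attained, on every hub and against teams of every size, by randomly perturbing each model's RMSE and then fitting mixture weights on the kept models. The perturbation has no hyper-parameters and also applies to the error implied by LogME. (2) No score does better, even with unlimited data, even against teams of two, and even if the kept features may be combined arbitrarily. Thus one ranking guarantees a vanishing fraction, the winners of $K=o(M)$ rankings guarantee $\log K/\log(KM)$, and the fraction never exceeds one half.

## 1 Introduction

Public hubs now offer tens of thousands of pre-trained models (Cai et al., 2026), far more than anyone can tune on a new task. You et al. (2022) proposed to exploit them by *ranking and tuning*. Each PTM receives a transferability score, LogME, which is computed without reference to the other PTMs. The top $K$ become teachers, and B-Tuning trains a target model towards a mixture of their predictions.

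The ranking evaluates individuals, but the tuning uses a team. You et al. observed the mismatch in their own experiments, where the PTM with the lowest LogME belonged to the best team of three. They left two questions open: how to analyze high-order interactions among PTMs, and how to choose $K$.

It is classical that ranking by individual error can miss the best team (Cover, 1974). This does not settle the power of the paradigm. A score can be any function of a model, it can be randomized, and several scores can be used together. We therefore ask about all scores at once: *how close to the best team can one get by taking the tops of rankings?*

We answer this question for squared loss, in the worst case over large hubs. Suppose that a team's members have average RMSE $s$ and that their mixture has RMSE $a$. Keep the top $J$ models of $R$ rankings, with $RJ=o(M)$. Then the smallest RMSE that can be guaranteed is
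$$s-p^*(s-a)+o(s),\qquad p^*=\frac{\log R}{\log(RM/J)}. \tag{1}$$

Our contributions are the following.

1. We give a perturbed score that attains (1) on every hub, simultaneously against all teams (Theorem 1). It needs no assumption on the correlations among models.
2. We prove that no scores improve on (1) (Theorem 3). The hard instance uses a team of two, so in the worst case large teams are no harder than pairs.
3. We show that one half is a barrier for every rule that keeps $o(M)$ models and never drops a model because competitors were removed (Theorem 4).
4. We analyze a fixed number $r$ of adaptive rounds, for hubs of unit-error models that contain a perfect team. Keeping $M^{o(1)}$ models per round is asymptotically no better than greedily keeping one (Theorem 6).

All results concern the mixed teacher. We do not analyze the optimization of the target network, and we report no experiments.

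Section 2 reviews related work, Section 3 defines ranking schemes and the perturbed score, Section 4 presents the main theorems, Section 5 draws consequences for tuning, and Section 6 concludes. Notation and proofs are in the appendices.

## 2 Related Work

### 2.1 Assessing transferability

NCE (Tran et al., 2019), LEEP (Nguyen et al., 2020) and LogME (You et al., 2021, 2022) assign one number to each PTM. The top of the LogME ranking remains in use as a shortlist (Nikolaou, 2026). Our lower bound covers all such metrics. It also covers the quantity they try to predict, the fine-tuned performance of each model. Agostinelli et al. (2022) score whole ensembles, which is outside the class studied here.

### 2.2 Selecting several models

Krogh and Vedelsby (1995) expressed the benefit of a mixture through the disagreement of its members. Stacking fits the mixture weights (Breiman, 1996). Cover (1974) and Cover and Van Campenhout (1977) showed that individual errors do not determine the best subset. Das and Kempe (2011) bounded the loss from ranking variables by marginal correlation. Their bound depends on sparse eigenvalues and degenerates for nearly identical models. These works study particular scores, whereas we optimize over all of them.

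Greedy selection re-ranks the models after each choice and approaches the best mixture (Jones, 1992; Barron, 1993). Caruana et al. (2004) applied it to model libraries. We return to it in Section 5.2.

### 2.3 Random directions and hiding arguments

Random perturbations are a familiar tool in ensembles (Breiman, 2000) and in online learning (Kalai and Vempala, 2005). The technique closest to our upper bound is furthest-neighbor search through the extreme points of Gaussian projections (Indyk, 2003; Pagh et al., 2015). We borrow its comparison of two Gaussian tails, and we use the descent step of Gilbert (1966).

Hypercontractivity was used by Motwani et al. (2006) to bound locality-sensitive hashing. Our lower bound uses the reverse inequality of Borell (1982). Hiding an important point among symmetric ones is a known device in geometric streaming (Agarwal and Sharathkumar, 2010), and Shi et al. (2023) study obstacles to merging core-sets for the distance to a polytope. To our knowledge, the law (1), its optimal score and its extremal hub are new.

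## 3 Ranking Pre-Trained Models

### 3.1 How to measure the power of a ranking scheme?

A hub consists of PTMs $\phi_1,\dots,\phi_M$. Each has a fitted head, and hence a residual $e_k$, equal to the label minus the prediction. Residuals belong to a Hilbert space $H$ whose norm is the RMSE, measured either on a sample or under the test distribution. Labels may be vectors, so one-hot classification is included.

Each model also has an *error level* $\nu_k\ge\|e_k\|$, computed from that model alone. The default is $\nu_k=\|e_k\|$. A *team* is a probability vector $\pi$ on the hub. We write
$$s(\pi)=\sum_k\pi_k\nu_k,\qquad a(\pi)=\Big\|\sum_k\pi_ke_k\Big\| .$$
Thus $a(\pi)$ is the RMSE of the mixed teacher, and $s(\pi)-a(\pi)\ge0$ is the team's *gain*.

A *score* is any measurable real function of one model, the task, and a random seed shared by all models. The seed may include training data of any size. An *$(R,J)$ ranking scheme* specifies $R$ scores, ranks the hub by each of them, and keeps the top $J$ of every ranking. Ties are broken by independent uniform tags attached to the models. The selection step of You et al. (2022) is a $(1,K)$ scheme.

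Throughout, logarithms are natural and
$$\Lambda=\log(M/J),\qquad p^*=\frac{\log R}{\log R+\Lambda}.$$

### 3.2 The perturbed LogME approach

**LogME as an error level.** Consider features $F\in\mathbb R^{n\times D}$, scalar labels $y\in\mathbb R^n$, and precisions $\alpha,\beta>0$. Let $m$ be the posterior mean of the head, and put $Q=(|Fm-y|^2+\frac\alpha\beta|m|^2)/n$, where $|\cdot|$ is the Euclidean norm. The log evidence per example is
$$\mathcal L=\tfrac12\log\frac{\beta}{2\pi}-\frac{\beta Q}2-\frac1{2n}\log\det\Big(I+\frac\beta\alpha F^TF\Big)\le-\tfrac12\log(2\pi \mathrm e\,Q).$$
The inequality follows by dropping the determinant and maximizing over $\beta$ with $Q$ fixed.

Hence $\nu=\exp(-\mathcal L)/\sqrt{2\pi\mathrm e}$ is at least the training RMSE, whichever $\alpha,\beta$ evidence maximization returns. Ranking by $-\nu$ is exactly ranking by LogME. With $C$ outputs, averaging $\nu^2$ over the outputs gives a valid error level.

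**The perturbation.** Put
$$z_k=\Big(e_k,\ \sqrt{\nu_k^2-\|e_k\|^2}\Big)\in H\oplus\mathbb R,\qquad\text{so that }\|z_k\|=\nu_k.$$
Draw $\sigma$ uniformly from $[0,1]$ and, independently, a standard Gaussian vector $\xi$ in $H\oplus\mathbb R$. In infinite dimension, $\xi$ is an isonormal process. The perturbed score is
$$S_k=-\nu_k+\sigma\langle\xi,z_k\rangle . \tag{2}$$
All models share $\xi$. Models that make the same errors therefore move together, while a model with different errors has a chance to pass them all.

**Algorithm 1: Perturbed ranking**

1. Keep the $J$ models with the smallest $\nu_k$.
2. Repeat $R-1$ times: draw a fresh $(\sigma,\xi)$ and keep the top $J$ under (2).
3. Return a team $\hat\pi$ that minimizes $a(\pi)$ among teams of kept models.

The score (2) does not depend on $M$, $R$ or $J$. On $n$ examples, each additional ranking costs $O(nC)$ operations per model and no forward pass. Step 3 is stacking, and it replaces the softmax weights of B-Tuning.

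## 4 Theoretical Analyses of Ranking

### 4.1 What perturbed rankings guarantee

**Theorem 1.** *Let $\Lambda\ge4$. For every hub, with probability at least $1-J/M$, the output of Algorithm 1 satisfies*
$$a(\hat\pi)\le s(\pi)-p^*\big(s(\pi)-a(\pi)\big)+\frac{15\log\Lambda}{\Lambda}\,s(\pi)\qquad\text{for every team }\pi. \tag{3}$$

The proof is in Appendix B. Its geometry explains the value of $p^*$.

Suppose that all residuals have unit length. Let $v$ be the direction of the current mixture's error, and let $u$ be a member of a good team. We seek a model whose component along $v$ is at most that of $c=(1-p)v+pu$. The most effective obstruction is a cloud of unit vectors centered at $c$. Its squared radius and its squared distance from $u$ are
$$1-\|c\|^2=p(1-p)\|u-v\|^2,\qquad \|u-c\|^2=(1-p)^2\|u-v\|^2 .$$
A Gaussian direction places $u$ ahead of all but $J$ of $M$ such vectors with probability about $(J/M)^{p/(1-p)}$. The exponent is the ratio of the two quantities above, and it depends on neither $u$ nor $v$. Setting this probability equal to $1/R$ gives $p=p^*$.

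**Corollary 2 (test error).** *Fix the heads, and run Algorithm 1 with $\nu_k=\|e_k\|$ on $n$ independent validation examples. Suppose that $\Lambda\ge4$ and that every residual is bounded by $B$ on every example. With probability at least $1-J/M-\delta$, inequality (3) holds for test RMSEs after adding $3B\big(2\log(2M^2/\delta)/n\big)^{1/4}$ to its right side.*

The proof is in Appendix C.

### 4.2 No score does better

**Theorem 3.** *Let $\Lambda\ge4$, $a\in[0,1)$ and $\eta>0$. There is a regression task on which every $(R,J)$ ranking scheme admits a hub of $M$ models with the following properties.*

1. *Every model has test RMSE within $\eta$ of $1$.*
2. *The average of two of the models has test RMSE within $\eta$ of $a$.*
3. *With probability at least $1-1/\Lambda-7RJ/M$, every measurable function of the kept models' features has test RMSE at least*
$$1-\Big(p^*+\frac{4\log\Lambda}\Lambda\Big)(1-a)-\eta .$$

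The proof is in Appendix E. The scheme may know the task exactly and may spend unlimited computation on each model. The hub surrounds the useful pair with decoys. Each member of the pair has the same marginal distribution as a decoy, and the decoys form the clouds described after Theorem 1.

When $RJ=o(M)$, we have $\Lambda\to\infty$, and Theorems 1 and 3 together give (1).

### 4.3 Beyond scores

Call a selection rule *hereditary* if, for every value of the seed and the tags, a model kept from a hub is also kept from every sub-hub that contains it. Here hubs are unordered sets. This is the consistency condition of Chernoff (1954). It allows a rejected model to be discarded for good as the hub grows. Ranking schemes are hereditary, but a hereditary rule may also compare models jointly.

**Theorem 4.** *Let $a\in[0,1)$ and $\eta>0$. There is a regression task on which every hereditary rule that keeps at most $K$ models admits a hub of $M\ge4$ models with properties 1 and 2 above, and with the following property. With probability at least $1-7K/M$, every measurable function of the kept features has test RMSE at least $(1+a)/2-\eta$.*

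The proof is also in Appendix E. The constant one half is sharp, because Algorithm 1 attains it with $J=1$ and $R=M^{1-o(1)}=o(M)$.

## 5 Tuning with the Selected Teachers

The B-Tuning regularizer $L_{Bayesian}$ is the mean squared distance between the predictive means of the target model and the mixed teacher. With weights $\hat\pi$, the target's predictive mean therefore has training RMSE at most $a(\hat\pi)+\sqrt{L_{Bayesian}}$. Selection controls the first term.

### 5.1 How many teachers?

Consider parameters with $RJ/M\to0$, and measure all errors by test RMSE. Say that a sequence of schemes *guarantees the fraction $p$* if, for every task, hub and team, with probability at least $1/2$ some mixture of kept models has RMSE at most $s-p(s-a)+o(1)s$. The $o(1)$ must be uniform.

**Corollary 5.** *Let $K=o(M)$. Up to $o(1)$, the largest fraction guaranteed by a $(1,K)$ scheme is $0$. The largest fraction guaranteed by any $(R,J)$ scheme with $RJ\le K$ is $\log K/\log(KM)$, and Algorithm 1 attains it with $R=K$ and $J=1$.*

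Indeed, Theorems 1 and 3 identify the best fraction as $p^*$. If $RJ\le K$, then $p^*\le\log R/(2\log R+\log(M/K))$. This bound increases with $R$ and is attained at $R=K$, $J=1$.

In the worst case, then, a budget of teachers is best spent on the winners of different rankings. Guaranteeing a fixed fraction $p\in(0,1/2)$ takes $M^{p/(1-p)+o(1)}$ of them.

### 5.2 Re-ranking

An *$r$-round $(R,J)$ scheme* runs $r$ ranking schemes in turn. The scores in each round may also depend on the top-$J$ lists of earlier rounds, including everything about the listed models.

Greedy selection is the case $R=J=1$. In round $t$, it adds the residual that minimizes the norm of the running sum $\Sigma_t$. We recall the argument of Jones (1992) and Barron (1993). If all $\|e_k\|\le1$ and some team has RMSE $a$, averaging over that team gives
$$\|\Sigma_t\|^2\le\|\Sigma_{t-1}\|^2+2a(t-1)+1.$$
So the average of the $r$ chosen teachers has RMSE at most $\sqrt{1/r+a}$. For $a=0$, a subpolynomial number of additional rankings per round does not improve this.

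**Theorem 6.** *For every integer $r\ge1$ and every $\eta>0$, there is $c>0$ such that the following holds for all large $M$ and all $RJ\le M^c$. There is a regression task on which every $r$-round $(R,J)$ scheme admits a hub of $M$ models with properties 1 and 2 for $a=0$, and with the following property. With probability at least $1-\eta$, every measurable function of the kept features has test RMSE at least $1/\sqrt r-\eta$.*

The proof is in Appendix F.

## 6 Conclusions

For frozen teachers under squared loss, the worst-case power of ranking is given by one number, $\log R/\log(RM/J)$. Scores computed one model at a time can recover a constant share of the gain of every team, provided that there are polynomially many rankings and the models share the random perturbation. No improvement in transferability metrics takes this share beyond one half while keeping $o(M)$ models. Going further requires non-hereditary selection, such as re-ranking or stacking the whole hub.

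The law is asymptotic, and our error terms are too large to prescribe $K$ for a hub of a dozen models. Other losses remain open, as does the exact trade-off for several rounds with polynomially many rankings each.

## Appendix A. Notation Table

| Notation | Meaning |
|---|---|
| $M,\ R,\ J$ | numbers of models, of rankings, and of models kept per ranking |
| $\Lambda,\ p^*$ | $\log(M/J)$ and $\log R/(\log R+\Lambda)$ |
| $e_k,\ \nu_k,\ z_k$ | residual, error level, and lifted residual of model $k$ |
| $s(\pi),\ a(\pi)$ | average error level and mixture RMSE of a team |
| $\theta,\ p,\ \rho$ | an exponent, $p=\theta/(1+\theta)$, and $\rho=\sqrt{(1-\theta)/(1+\theta)}$ for $\theta\le1$ |

## Appendix B. Proof of Theorem 1

We identify $v\in H$ with $(v,0)\in H\oplus\mathbb R$, so that $\langle v,z_k\rangle=\langle v,e_k\rangle$. Only finitely many vectors enter the argument, so we may work in finite dimension. Put $\lambda=\sqrt{2\Lambda}$ and $\varepsilon=1/\Lambda\le1/4$.

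**Lemma 7.** *Let $\theta\ge0$ and $p=\theta/(1+\theta)$. Fix a unit vector $v\in H$ and a model $g$. With probability at least*
$$q=\frac{\varepsilon^3\exp(-\theta\Lambda)}{12\lambda},$$
*the top $J$ under (2) contain a model $k$ with*
$$\langle v,e_k\rangle+\varepsilon\nu_k\le(1-p+4\varepsilon)\nu_g+p\langle v,e_g\rangle. \tag{4}$$

*Proof.* Write $z_g=\nu_gu$ with $\|u\|=1$, and put
$$c=(1-p)v+pu,\qquad h=\sqrt{1-\|c\|^2}=\sqrt{p(1-p)}\,\|u-v\|.$$
Let $\Pi$ be a two-dimensional subspace containing $u$ and $v$. Superscripts $\Pi$ and $\perp$ denote projections onto $\Pi$ and its orthogonal complement. Put $\sigma'=(1+3\varepsilon)\sigma$ and $\mu=p(u-v)/\sigma'$. Call a model *regular* if $\langle\xi^\perp,z_k\rangle\le\lambda\|z_k^\perp\|$. We consider three events.

(i) *$h\le\lambda\sigma'\le h+\varepsilon$.* Since $(h+\varepsilon)/\lambda<1$, this event has probability $\varepsilon/((1+3\varepsilon)\lambda)\ge\varepsilon/(2\lambda)$. On it, $\sigma'\le1$ and $\|\mu\|^2=\theta h^2/\sigma'^2\le2\theta\Lambda$.

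(ii) *$\|\xi^\Pi-\mu\|\le\varepsilon$.* Shifting a symmetric set by $\mu$ multiplies its Gaussian measure by at least $\exp(-\|\mu\|^2/2)$, because $\cosh\ge1$. Given any $\sigma$ satisfying (i), this event therefore has probability at least
$$\exp(-\theta\Lambda)\big(1-\exp(-\varepsilon^2/2)\big)\ge\exp(-\theta\Lambda)\,\varepsilon^2/3.$$

(iii) *Fewer than $J$ models are irregular.* Each model is irregular with probability at most $\frac12\exp(-\lambda^2/2)=J/(2M)$. By Markov's inequality, this event has probability at least $1/2$. It is independent of $(\sigma,\xi^\Pi)$.

All three events hold with probability at least $q$. Assume that they do. For a regular $k$,
$$
\begin{aligned}
\sigma'\langle\xi,z_k\rangle&\le p\langle u-v,z_k\rangle+\varepsilon\nu_k+(h+\varepsilon)\|z_k^\perp\|\\
&\le-\langle v,e_k\rangle+\langle c,z_k^\Pi\rangle+h\|z_k^\perp\|+2\varepsilon\nu_k\\
&\le-\langle v,e_k\rangle+(1+2\varepsilon)\nu_k .
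\end{aligned}
$$
The last step is Cauchy–Schwarz with $\|c\|^2+h^2=1$. Hence
$$(1+3\varepsilon)S_k\le-\langle v,e_k\rangle-\varepsilon\nu_k. \tag{5}$$

The model $g$ is regular because $z_g\in\Pi$. It satisfies $\sigma'\langle\xi,z_g\rangle\ge p(\nu_g-\langle v,e_g\rangle)-\varepsilon\nu_g$, so
$$(1+3\varepsilon)S_g\ge-(1-p+4\varepsilon)\nu_g-p\langle v,e_g\rangle. \tag{6}$$

Let $k$ be the highest-ranked regular model. It is in the top $J$ by (iii), and $S_k\ge S_g$. Now (5) and (6) give (4). ∎

**Proof of the theorem.** Fix a team $\pi$ that minimizes the right side of (3), and write $s=s(\pi)$ and $a=a(\pi)$. Let $x_j$ be the point of smallest norm in the convex hull of the residuals kept by the first $j$ rankings. Then $\|x_j\|$ is non-increasing, $\|x_1\|\le\min_k\nu_k\le s$, and $\|x_R\|=a(\hat\pi)$.

If $\log R\le10\log\Lambda$, then $p^*\le10\log\Lambda/\Lambda$. The right side of (3) is then at least $s$, and we are done. Otherwise put
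$$\theta=\frac{\log R-10\log\Lambda}{\Lambda},\qquad p=\frac\theta{1+\theta},\qquad b=(1-p+4\varepsilon)s+pa .$$

*One step.* Condition on the first $j$ rankings, and suppose that $x=x_j$ has $\|x\|>b+\varepsilon s$. Let $v=x/\|x\|$. The $\pi$-average over $g$ of the right side of (4) is at most $b$, so this side is at most $b$ for some $g$. By Lemma 7, with probability at least $q$ the next ranking keeps a residual $e$ with
$$\langle v,e\rangle+\varepsilon\|e\|\le b\le(1-\varepsilon)\|x\|.$$
The second inequality uses $\|x\|\le s$. Thus $\langle v,x-e\rangle\ge\varepsilon(\|x\|+\|e\|)$.

Take $t=\varepsilon\|x\|/(\|x\|+\|e\|)\in(0,1)$. Then
$$\|x_{j+1}\|^2\le\|x+t(e-x)\|^2\le\|x\|^2-2t\varepsilon\|x\|(\|x\|+\|e\|)+t^2(\|x\|+\|e\|)^2=(1-\varepsilon^2)\|x\|^2 .$$
Call such a step a success. The direction $v$ is used only in the analysis, and the rankings do not depend on it.

*Counting successes.* After at least $\Lambda^3$ successes, the squared norm is at most $\exp(-\Lambda)s^2\le\varepsilon^2s^2$. Therefore
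$$\Pr\big(\|x_R\|>b+\varepsilon s\big)\le\Pr\big(\mathrm{Bin}(R-1,q)<\Lambda^3\big).$$
Since $\Lambda\ge4$, the mean of this binomial is at least
$$\frac R2\cdot\frac{\Lambda^{10}}{R}\cdot\frac{1}{12\sqrt2\,\Lambda^{7/2}}\ge\frac{\Lambda^{13/2}}{34}\ge2\Lambda^3 .$$
By the Chernoff bound, the probability is at most $\exp(-\Lambda^3/4)\le J/M$.

*Conclusion.* The map $\theta\mapsto\theta/(1+\theta)$ is 1-Lipschitz on $[0,\infty)$, so $p\ge p^*-10\log\Lambda/\Lambda$. As $0\le s-a\le s$,
$$b+\varepsilon s=s-p(s-a)+\frac{5s}\Lambda\le s-p^*(s-a)+\frac{15\log\Lambda}\Lambda s .\qquad∎$$

## Appendix C. Proof of Corollary 2

By Hoeffding's inequality, with probability at least $1-\delta$ the validation and test Gram matrices of the residuals differ entrywise by at most $\Delta=B^2\sqrt{2\log(2M^2/\delta)/n}$. The two RMSEs of any mixture then differ by at most $\sqrt\Delta$, and so do the two values of $s(\pi)$.

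Write $\zeta=15\log\Lambda/\Lambda$. The right side of (3) is $(1-p^*+\zeta)s+p^*a$. If $\zeta\le1$, passing to test RMSEs on both sides costs at most $(2+\zeta)\sqrt\Delta\le3\sqrt\Delta$. If $\zeta>1$, the right side is at least $s$. We then use the bound $a(\hat\pi)\le s(\pi)$, which always holds on the validation sample, at a cost of $2\sqrt\Delta$. ∎

## Appendix D. Two Lemmas for the Lower Bounds

For a standard Gaussian vector $N$ in $\mathbb R^d$, write $U_\rho f(w)=\mathbb Ef(\rho w+\sqrt{1-\rho^2}N)$ and $\|f\|_t=(\mathbb Ef(N)^t)^{1/t}$. We use the following published result.

**Reverse hypercontractivity** (Borell, 1982). *If $f\ge0$ is measurable, $t'<t<1$ are nonzero, and $0\le\rho\le\sqrt{(1-t)/(1-t')}$, then $\|U_\rho f\|_{t'}\ge\|f\|_t$.*

Take $t=\theta$, $t'=-\theta$ and $\rho^2=(1-\theta)/(1+\theta)$. For $0\le f\le1$ this gives
$$\mathbb E\,(U_\rho f)^{-\theta}\le\frac1{\mathbb Ef^\theta}\le\frac1{\mathbb Ef}. \tag{7}$$
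For $\theta=1$ we have $\rho=0$, and (7) is trivial.

**Lemma 8 (hiding).** *Let $\theta\in(0,1]$, $\rho^2=(1-\theta)/(1+\theta)$ and $J\le m+1$. Let $G,W,N_1,\dots,N_m$ be independent standard Gaussian vectors, and put $X_i=\rho W+\sqrt{1-\rho^2}N_i$. Under any measurable score with random tie-breaking, the probability that fewer than $J$ of the $X_i$ outrank $G$ is at most*
$$\kappa\big(1+\log(1/\kappa)\big),\qquad\kappa=\Big(\frac J{m+1}\Big)^\theta .$$

*Proof.* Condition on $G$ and its tag. Let $f(x)$ be the probability that $x$, with a fresh tag, outranks $G$, and put $\omega=\mathbb Ef(N)$.

Given also $W$, the number $Y$ of vectors that outrank $G$ is binomial with parameters $m$ and $U_\rho f(W)$. Hence
$$\Pr(Y<J\mid W)\le J\,\mathbb E\Big[\frac1{1+Y}\,\Big|\,W\Big]\le\frac J{(m+1)\,U_\rho f(W)} .$$
Since $\min(1,x)\le x^\theta$, inequality (7) bounds the conditional probability given $G$ and its tag by $\min(1,\kappa/\omega)$.

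Finally, $\omega$ is the probability that an independent copy of $G$ outranks $G$. With random tie-breaking it is uniform on $[0,1]$. Integrating over $\omega$ gives the claim. ∎

**The task.** The input is $(y,x)$, where the label $y\sim\mathcal N(0,\tau^2)$ is independent of $x\sim\mathcal N(0,I_d)$. A vector $X\in\mathbb R^d$ defines a model with the single feature $y-X^Tx/\sqrt d$, which is also its prediction.

A *Gaussian hub with covariance $\Gamma$* consists of centered jointly Gaussian vectors $X_1,\dots,X_M$ with $\operatorname{Cov}(X_k,X_l)=\Gamma_{kl}I_d$. It is drawn independently of the scheme's seed.

**Lemma 9 (realization).** *Let $\mathcal I$ be a set of models whose submatrix $\Gamma_{\mathcal I}$ is positive definite and satisfies $\Gamma_{\mathcal I}\succeq b^2\mathbf 1\mathbf 1^T$, with $b>0$. For every $\eta>0$ there are $\tau$ and $d$ such that, with probability at least $6/7$, the Gaussian hub is* good *in the following sense. Every team $\pi$ has test RMSE within $\eta$ of $\sqrt{\pi^T\Gamma\pi}$, and every measurable function of the features in $\mathcal I$ has test RMSE at least $b-\eta$.*

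*Proof.* The Gram matrix of the residuals is $\hat\Gamma=(X_k^TX_l/d)_{k,l}$. It converges to $\Gamma$ in probability as $d\to\infty$, which gives the first claim. Since $\Gamma_{\mathcal I}$ is positive definite, for any $\delta\in(0,1)$ we also have $\hat\Gamma_{\mathcal I}\succeq(1-\delta)\Gamma_{\mathcal I}$ with probability tending to one.

For a fixed hub, the label and the features are centered and jointly Gaussian, so the best predictor is linear. Coefficients $w$ with sum $t$ have mean squared error
$$\tau^2(1-t)^2+w^T\hat\Gamma_{\mathcal I}w\ge\tau^2(1-t)^2+(1-\delta)b^2t^2\ge\Big(\frac1{\tau^2}+\frac1{(1-\delta)b^2}\Big)^{-1}.$$
Choose $\delta$ small and $\tau$ large, and then $d$ large. ∎

We use Lemma 9 as follows. Suppose that a scheme keeps a model outside $\mathcal I$ with probability at most $P$, taken over both the hub and the scheme. By averaging, there is a fixed good hub on which this probability is at most $7P/6$.

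## Appendix E. Proofs of Theorems 3 and 4

**The hub.** Fix $\theta\in(0,1]$, and put
$$p=\frac{\theta}{1+\theta},\qquad h^2=2p(1-p)(1-a),\qquad b=1-p(1-a).$$
Let $V,Z,N_1,N_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$. The useful pair and two centers are
$$G_\pm=aV\pm\sqrt{1-a^2}\,Z,\qquad C_\pm=(1-p)V+pG_\pm .$$
The other $M-2$ models are *decoys* $C_\pm+hN_k$, divided as evenly as possible between the two signs. If a sign has $m$ decoys, then $m+1\ge\lfloor M/2\rfloor\ge M/3$.

Each coordinate of $C_\pm$ has variance $1-h^2$, so every model is marginally standard Gaussian. The average of $G_+$ and $G_-$ is $aV$.

Let $\mathcal I$ be the set of decoys. Every decoy has covariance $b$ with $V$. Therefore $\Gamma_{\mathcal I}-b^2\mathbf 1\mathbf 1^T$ is the covariance of the vectors $X_k-bV$, and is positive semidefinite. Also $\Gamma_{\mathcal I}\succeq h^2I$ with $h>0$. Lemma 9 thus gives properties 1 and 2, and the lower bound $b-\eta$ whenever neither $G_+$ nor $G_-$ is kept. It remains to bound the probability of keeping them.

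**A change of variables.** Fix one sign and omit it. The covariance of $G$ and $C$ is $\chi=p+(1-p)a$. With $\rho^2=1-2p=(1-\theta)/(1+\theta)$, we have
$$1-\chi=(1-p)(1-a),\qquad h^2=(1-\chi)(1-\rho^2).$$
Comparing covariances shows that $G$ and its $m$ decoys have the same joint law as
$$\sqrt\chi\,O+\sqrt{1-\chi}\;G'\qquad\text{and}\qquad\sqrt\chi\,O+\sqrt{1-\chi}\,\big(\rho W+\sqrt{1-\rho^2}N_i\big),\quad i\le m, \tag{8}$$
where $O,G',W,N_1,\dots,N_m$ are independent standard Gaussian vectors.

**Proof of Theorem 4.** Take $\theta=1$, so that $b=(1+a)/2$ and $\rho=0$. By (8), $G$ and its decoys are exchangeable. Applied to this sub-hub, the rule keeps $G$ with probability at most $K/(m+1)\le3K/M$. By heredity, the same bound holds in the whole hub. Adding over the two signs gives $P\le6K/M$, and averaging gives a fixed hub with probability at most $7K/M$. ∎

**Proof of Theorem 3.** Put $\theta_0=(\log R+4\log\Lambda)/\Lambda$ and $\theta=\min(\theta_0,1)$. Then $p\le p^*+4\log\Lambda/\Lambda$, so $b$ is at least the value claimed. If $\theta=1$, apply Theorem 4 with $K=RJ$.

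Otherwise $\theta=\theta_0$. Consider one ranking, with score $S$. If it keeps $G$, then fewer than $J$ decoys of the same sign outrank $G$. Because scores are computed one model at a time, this event involves only $G$ and those decoys, so we may use (8).

Condition on the seed and on $O$, and apply Lemma 8 to the score $x\mapsto S(\sqrt\chi\,O+\sqrt{1-\chi}\,x)$. Here $J\le m+1$ because $\Lambda\ge4$. Moreover $\kappa\le3\exp(-\theta\Lambda)$ and $\log(1/\kappa)\le\Lambda$. A union bound over the two signs and the $R$ rankings gives
$$P\le6R(1+\Lambda)\exp(-\theta\Lambda)=\frac{6(1+\Lambda)}{\Lambda^4}\le\frac1{2\Lambda}.$$
Averaging gives a fixed good hub on which the probability is at most $1/\Lambda$. ∎

## Appendix F. Proof of Theorem 6

**The hub.** Choose $\theta\in(0,1)$ so small that $\rho\ge1-\eta/2$. Put $c_t=(\theta/4)^t$ and $c=c_r$.

The hub has $r+1$ independent levels. For $t\le r$, level $t$ consists of $m_t$ vectors $\rho W_t+\sqrt{1-\rho^2}N_k$, where all $W_t$ and $N_k$ are independent standard Gaussian vectors. Level $r+1$ is a pair $\{G,-G\}$ with $G$ standard Gaussian, whose average has zero error. Take $m_t=\lceil M^{c_{t-1}}\rceil$ for $2\le t\le r$, and put all remaining models in level 1. For large $M$ and every $t\le r$, we then have $m_t\ge M^{c_{t-1}}/2\ge J$, and the levels above $t$ contain at most $2rM^{c_t}$ models in total.

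Let $\mathcal I$ be the union of the first $r$ levels. If coefficients $w$ have sums $\bar w_1,\dots,\bar w_r$ on these levels, then
$$w^T\Gamma_{\mathcal I}w=\rho^2\sum_t\bar w_t^2+(1-\rho^2)|w|^2\ge\frac{\rho^2}r\Big(\sum_t\bar w_t\Big)^2 .$$
So Lemma 9 applies with $b=\rho/\sqrt r$ and tolerance $\eta/2$. It suffices to show that level $r+1$ is reached with probability tending to zero, uniformly over schemes and dimensions.

**One level per round.** Alongside the true run, consider a *truncated* run with the same seed and tags, in which round $t$ ranks only levels $1,\dots,t$. Its round-$t$ scores depend only on the seed and on the levels below $t$, with their tags. Condition on these.

Any model above level $t$ is standard Gaussian and independent of level $t$. Apply one of the round-$t$ scores to the whole hub. By Lemma 8, a given model above level $t$ enters the top $J$ with probability at most $(J/m_t)^\theta(1+\log M)$. Since $RJ^\theta\le M^{c_t}$ and $m_t^{-\theta}\le2M^{-4c_t}$, the probability that this happens for some such model and some ranking of round $t$ is at most
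$$4r\,M^{-2c_t}(1+\log M).$$

If it happens in no round, then by induction on $t$ the true and truncated runs produce the same lists, and level $r+1$ is never kept. Therefore $P\le4r^2M^{-2c}(1+\log M)$. For large $M$, averaging gives a fixed good hub on which the probability is at most $\eta$. ∎
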